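# The Universal Shape of the Fusogram – Cluster Sizes, Splits and Depth in Fused Lasso Clustering of Many Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The fusogram of Tang and Song (2016) is the tree traced out by an adaptive fused lasso on sorted study-specific estimates. It is read as a picture of heterogeneity, so one should know how much of its shape is produced by noise. We determine this shape in a balanced linear model as the number of studies $K$ grows. Away from the leaves and the root, it depends neither on the distribution of the true coefficients nor on the exponent of the adaptive weights. Cluster sizes follow Wigner's surmise, and a large cluster splits in a proportion with density $3u(1-u)/(1-u+u^2)^3$. With the usual weights, a typical study lies at depth $(3\sqrt3/\pi)\log K$. We deduce that BIC and extended BIC select $K^{1/3+o(1)}$ clusters, with an explicit leading term, even if all studies share one coefficient.

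**Keywords:** Fused lasso, Fusogram, Random trees, Extended BIC, Universality

## 1. Introduction

When many related studies are combined, it is useful to know which of them share a regression coefficient. The FLARCC method of Tang and Song (2016) sorts the study-specific estimates and penalizes the differences between neighbors. Each difference receives the adaptive weight of Zou (2006), an inverse power of the observed gap. The successive fusions are displayed as a tree, the *fusogram*, which is pruned by the extended BIC (EBIC) of Chen and Chen (2008). Both the ordering and the weights come from the noisy estimates being clustered. What, then, does a large fusogram look like, and which of its features reflect the true coefficients?

Existing theory addresses other matters. Tang and Song (2016) consider oracle properties for fixed $K$, and Ke et al. (2015) allow growing dimension with well-separated groups. Both concern one level of the tree. For penalties on all pairs, Hocking et al. (2011) and Chiquet et al. (2017) give conditions under which the path is a tree, and the latter illustrate that distance-decreasing weights improve its balance. The closest asymptotic analysis is that of Radchenko and Mukherjee (2017). For the unweighted all-pairs penalty, they show that the splits into two macroscopic parts converge to those of a population procedure. We know of no limit law for the split proportions or the depth of an adaptively weighted fusion tree.

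In this paper we obtain such laws for the fusogram. Cluster boundaries sit at unusually large gaps, and these gaps form a Poisson process in the limit. The fusogram then converges locally to a family of parabolic hulls of that process. This limit is a known object. It is Kida's (1979) model of Burgers turbulence, and at a fixed height it is the one-dimensional Gaussian–Delaunay tessellation (Baryshnikov, 2000; Gusakova et al., 2022). Its cell-length law and Gaussian one-point law belong to that literature; see also Valageas (2025). Bauer and Bernard (1999) computed coalescence probabilities for its particles. Our contributions are the convergence of the fusogram to this model, the split law and depth constant, and the exact asymptotics of the EBIC choice.

Section 2 defines the fusogram and represents it by convex minorants. Section 3 states the limit theorems. Section 4 treats the weights and model selection, and Section 5 concludes. All proofs are in Appendix A.

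## 2. The Fusogram

### 2.1 Notations and Model

Consider $K$ Gaussian linear regressions with one covariate and $n$ observations each, and let $N=Kn$. The error variance is known, and all studies have the same Fisher information. In units of their standard error, the least squares estimates are
$$Y_k=\mu_k+\varepsilon_k,\qquad \varepsilon_k\sim\mathcal N(0,1),\qquad \mu_k\sim G,\tag{1}$$
with all variables independent. The distribution $G$ is fixed and has bounded support. A point mass gives complete homogeneity, and finitely many atoms give clustered coefficients. Let $f$ and $F$ be the density and distribution function of $Y_k$.

From now on, studies are indexed by rank. Let $d_k=Y_{(k+1)}-Y_{(k)}$ and $w_k=d_k^{-r}$ for $1\le k<K$, where $r>0$, and put $w_0=w_K=0$. FLARCC without its optional sparsity penalty is
$$\hat b(\lambda)=\operatorname*{argmin}_b\ \frac12\sum_{k=1}^K(b_k-Y_{(k)})^2+\lambda\sum_{k=1}^{K-1}w_k|b_{k+1}-b_k|.\tag{2}$$
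Tang and Song use $r=1$ in practice. Their likelihood normalization and their range weight only rescale $\lambda$ in (2), so they leave the tree unchanged.

An index $k$ is a *knot* if $\hat b_k\ne\hat b_{k+1}$. A *cluster* is a maximal run $\{i+1,\dots,j\}$ of equal fitted values. It has *endpoints* $i,j$ and size $j-i$, and we say it is *located* at $j$. We write
$$L=\log K,\qquad J(u)=f(F^{-1}(u)),\qquad \rho_k=KJ(k/K).$$

### 2.2 Convex Minorant Representation

Let $S_k=\sum_{i\le k}Y_{(i)}$ and $H_k=S_k+\lambda w_k$ for $0\le k\le K$.

**Lemma 1** *The value $\hat b_k(\lambda)$ is the slope on $[k-1,k]$ of the greatest convex minorant of $H$. The set of knots decreases with $\lambda$, and almost surely each merge joins exactly two clusters. The clusters with endpoints $i,l$ and $l,j$ merge at $\lambda$ exactly when the three corresponding points of $H$ lie on a supporting line.*

The fusogram is therefore a binary tree whose nodes are the clusters. The *height* of a merge is its value of $\lambda$, and the merge is located at the knot it removes. Absorbing a fusion penalty into an isotonic regression is a familiar device; see, for example, Barbehenn and Zhao (2023, Section 4).

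## 3. Large-sample Properties

All limits are taken as $K\to\infty$. Fix $0<u_1<u_2<1$ and let $I_K=\{k:u_1K\le k\le u_2K\}$. Convergence of empirical distributions means weak convergence in probability.

We first cut the tree at a given height. Define the local scale $m_k=m_k(\lambda)>1$ by
$$m_k^2(\log m_k)^{r+1}=r\lambda\rho_k^{r+1}.\tag{3}$$

**Theorem 2** *Let $r>0$. Choose $\lambda$ so that $m_k\to\infty$ and $m_k=o(K/L)$, uniformly on $I_K$.*

*(i) (Number of Clusters) The number of clusters located in $I_K$ is $(1+o_p(1))\,\pi^{-1/2}\sum_{k\in I_K}m_k^{-1}$.*

*(ii) (Cluster Sizes) Divide the size of each of these clusters by $\sqrt\pi\,m_k$, where $k$ is its location. The empirical distribution of the results converges to the law with density*
$$\tfrac\pi2\,s\,e^{-\pi s^2/4},\qquad s>0.$$

*(iii) (Merge Ratios) Among merges located in $I_K$ with heights in $(\lambda,2\lambda]$, the empirical distribution of the ratio of the right size to the left size converges to the law with density*
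$$\frac{27}{8}\,\frac{v+v^2}{(1+v+v^2)^{5/2}},\qquad v>0.$$

For $r=1$ the condition on $\lambda$ is $K^{-2}\ll\lambda\ll1$. The law in (ii) is Wigner's surmise, the eigenvalue spacing of a $2\times2$ matrix from the Gaussian orthogonal ensemble. The law in (iii) is the spacing ratio of a $3\times3$ matrix from that ensemble (Atas et al., 2013). They arise here because fitting a parabola through given points has a Vandermonde Jacobian.

The next two theorems concern the tree without its heights. Let
$$c_*=\frac{3\sqrt3}{\pi}\approx1.654.$$

**Theorem 3** *(Split Law) Let $r>0$, $m\to\infty$ and $m=o(K/L)$. The number of nodes located in $I_K$ with size in $(m,2m]$ is $(1+o_p(1))\,c_*|I_K|/(2m)$. Among these nodes, the empirical distribution of the fraction of studies in the left child converges to the law with density*
$$p(u)=\frac{3u(1-u)}{(1-u+u^2)^3},\qquad 0<u<1.$$

Let $D_k(M)$ be the number of nodes with size in $(1,M]$ that contain study $k$. Then $D_k=D_k(K)$ is the depth of that study.

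**Theorem 4** *(Depth) Suppose that $k/K\to u\in(0,1)$.*

*(i) For every $r>0$, if $M\to\infty$ and $M=o(K/L)$, then $D_k(M)/\log M\to c_*$ in mean.*

*(ii) For $r=1$, $D_k/\log K\to c_*$ in probability.*

By (ii), all but $o_p(K)$ studies have depth $(c_*+o(1))\log K$. A perfectly balanced tree has constant $1/\log2\approx1.443$. Single linkage on a uniform sample gives a random binary search tree, whose constant is $2$ (Devroye, 1988). A fusogram of pure noise is thus well balanced, and its clusters have fairly regular sizes. Neither feature is evidence of heterogeneity.

Theorems 2, 3 and 4(i) do not need (1). They hold for any independent sample from a positive, locally Lipschitz density on $\mathbb R$.

## 4. Tuning Parameters

### 4.1 Interpretation of $r$

At $r=0$, the interior points of $H$ are in convex position, so the knots are consecutive. Only the two extreme clusters grow, and the average depth is of order $K$. Theorem 3 shows that every positive exponent, however small, replaces this shape by the same balanced local shape.

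The exponent does control where the cuts fall. By Theorem 2(i) and (3), the number of knots per unit length near a fixed value $y$ is asymptotically proportional to $f(y)^{(1-r)/2}$. Cuts are densest at the modes of $f$ when $r<1$, and they favor low-density regions when $r>1$. At $r=1$ they are spread evenly, whatever $G$ may be.

### 4.2 Model Selection

Let $\mathrm{df}(\lambda)$ be the number of clusters and $\mathrm{RSS}(\lambda)=\sum_k(\hat b_k-Y_{(k)})^2$. In our model, the criterion of Tang and Song (2016, equation 8) is, up to an additive constant,
$$\mathrm{EBIC}(\lambda)=\mathrm{RSS}(\lambda)+\mathrm{df}(\lambda)\log N+2\gamma\log\binom{K}{\mathrm{df}(\lambda)}.$$
Here $\gamma\in[0,1]$ is fixed, and $\gamma=0$ gives BIC. Let $\hat\lambda$ be any minimizer.

**Theorem 5** *Let $r=1$ and $\log N=K^{o(1)}$. For every $G$ in (1),*
$$\mathrm{df}(\hat\lambda)=(1+o_p(1))\left\{\frac{128}{9\pi}\cdot\frac{K\log K}{3\log N+4\gamma\log K}\right\}^{1/3},$$
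*and $\mathrm{RSS}(\hat\lambda)=o_p(K)$.*

To first order, the selected number of clusters is the same for one true group, ten groups or a continuum. The extra term in EBIC reduces it by a factor of at most $(7/3)^{1/3}$. Since $\mathrm{RSS}(\hat\lambda)=o_p(K)$, the tuned fit has the same limiting average squared error as the separate estimates. Under homogeneity, translation invariance shows that all this holds for a fixed common coefficient even when $n$ grows like any power of $K$.

## 5. Concluding Remarks

Over the range of cluster sizes $1\ll m\ll K/\log K$, the branching of the fusogram is governed by extreme gaps and is free of the coefficient distribution. BIC and EBIC cut the tree inside this range.

If several covariates are orthogonal within each study and balanced across studies, the problem separates and Theorems 2–4 apply to each covariate. We have not treated correlated covariates, unequal precisions or groups whose standardized separation diverges. For $r\ne1$, we have not determined the contribution of the largest nodes to the depth.

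## Appendix A. Theorem Proofs

**Proof of Lemma 1:** Let $\check H$ be the minorant. Since $S$ is convex, $S\le\check H\le H$, with equality at $0$ and $K$. Put $b_k=\check H_k-\check H_{k-1}$ and $\zeta_k=(\check H_k-S_k)/(\lambda w_k)$. Then $b$ is nondecreasing, $\zeta_k\in[0,1]$, and $\zeta_k=1$ when $b_{k+1}>b_k$. Also $\sum_{i\le k}(b_i-Y_{(i)})$ equals $\lambda w_k\zeta_k$ for $k<K$ and vanishes for $k=K$. These are the optimality conditions of (2).

For $\lambda'<\lambda$, the sequence $H(\lambda')$ is a convex combination of $H(\lambda)$ and the strictly convex $S$. Every point touching the minorant at $\lambda$ is therefore a vertex at $\lambda'$. This proves nestedness.

Four collinear points of $H$ would annul a determinant with rows $(1,l,S_l,w_l)$. This determinant is analytic in the gaps. It diverges when $d_l\to0$ for one of its interior indices $l$, because the cofactor of $w_l$ has a nonzero limit. It is thus nonzero almost surely. The remaining claims follow by continuity in $\lambda$. ■

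### A.1 Local Coordinates

Below, $K$ is large and $c,C$ are positive constants. Write $\bar u=\min(u,1-u)$ and $\bar k=\min(k,K-k)$. Under (1),
$$(\log f)'(y)=-y+\mathbb E(\mu\mid Y=y),\qquad(\log f)''(y)=-1+\operatorname{Var}(\mu\mid Y=y).$$
These are $J'(u)$ and $J(u)J''(u)$ at $u=F(y)$. As $\mu$ is bounded, l'Hôpital's rule gives
$$J(u)\sim\bar u\,|F^{-1}(u)|\sim\bar u\sqrt{2\log(1/\bar u)}\ \ (\bar u\to0),\qquad |J'|\le CJ/\bar u,\qquad -1\le JJ''\le C.\tag{4}$$
In particular, $|\rho_k/\rho_l-1|\le C|l-k|/\bar k$ for $|l-k|\le\bar k/2$.

Represent $F(Y_{(k)})=\Gamma_k/\Gamma_{K+1}$, where $\Gamma_k=E_0+\dots+E_{k-1}$ and the $E_l$ are independent standard exponentials. Then
$$d_l=\frac{E_l}{\Gamma_{K+1}J(\xi_l)}\quad\text{for some }\xi_l\in[F(Y_{(l)}),F(Y_{(l+1)})].\tag{5}$$
Apply Bernstein's inequality to the partial sums from both ends. This gives an event $\Omega$ of probability $1-O(K^{-10})$ on which $\max_lE_l\le12L$ and, for $\bar l\ge K^{1/5}$,
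$$\rho_ld_l=E_l\{1+O((L/\bar l)^{1/2})\}=E_l+o(1).\tag{6}$$
For a general positive, locally Lipschitz density, (6) and the bound on $\rho_k/\rho_l$ hold at ranks with $\bar k,\bar l\ge cK$. Theorems 2, 3 and 4(i) use no other property of $f$.

Call $(k,m)$ *admissible* if $\bar k\ge K^{1/4}$ and $2\le m\le\bar k/L$. For such a pair put $h=\log m$ and
$$x_l=\frac{l-k}m,\qquad e_l=\rho_kd_l,\qquad z_l=\frac hr\Big\{1-\Big(\frac h{e_l}\Big)^r\Big\},\qquad q_l=\frac{\rho_k}{m^2}\{S_l-S_k-(l-k)Y_{(k)}\},$$
with $z_0=z_K=h/r$. The sequence $q$ is convex and nonnegative, and $q_k=0$. Let $\Lambda=m^2h^{r+1}/(r\rho_k^{r+1})$. At $\lambda=\Lambda/\tau$,
$$H_l=\frac{m^2}{\tau\rho_k}(\tau q_l-z_l)+(l-k)Y_{(k)}+\text{constant}.$$
The knots are thus the interior vertices of the lower convex hull of the points $(x_l,\tau q_l-z_l)$. At $\tau=1$, the slope of this hull just left of $0$ is
$$T=\rho_k\{\hat b_k(\Lambda)-Y_{(k)}\}/m.$$

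On $\Omega$,
$$|e_l-E_l|\le C(Lm/\bar k)|x_l|+o(1)\qquad\text{for }|l-k|\le\bar k/2.\tag{7}$$
As a function of $e_l$, $z_l$ is increasing and concave, with value $0$ and slope $1$ at $h$. Hence
$$z_l\le e_l-h,\qquad\text{and}\qquad z_l\ge-C(h-e_l)_+\ \text{ if }e_l\ge h/2.\tag{8}$$
Let $Z$ be the larger of $2/r$ and $\max_{|l-k|\le\bar k/2}(e_l-h)/(1+|x_l|)$. Outside that range of indices, $|x_l|\ge L/2$ and $z_l\le h/r$. By (7), (8) and a union bound,
$$z_l\le Z(1+|x_l|)\ \text{ for all }l,\qquad \mathbb P(Z>t,\ \Omega)\le Ce^{-t}.\tag{9}$$

### A.2 The Limiting Tree

Let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $e^{-z}\,dx\,dz$. For $\tau>0$, the lower hull of $\{(x,\tau x^2/2-z):(x,z)\in\Pi\}$ divides the line into cells, which coarsen as $\tau$ decreases. A cell corresponds to two points of $\Pi$ on a parabola $z=\alpha+\tau(x-t)^2/2$ with no point above it. A merge corresponds to three such points.

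**Lemma 6** *Per unit length, cells of length $a$ at parameter $\tau$ have intensity*
$$\frac{\tau^{3/2}}{2\sqrt\pi}\,a\,e^{-\tau a^2/4}\,da,\tag{10}$$
*of total mass $\sqrt{\tau/\pi}$. Merges of a left cell of length $a$ with a right cell of length $b$ have intensity*
$$\frac{\tau^2}{2\sqrt3\,\pi}\,ab(a+b)\,e^{-\tau(a^2+ab+b^2)/3}\,da\,db\,d\tau.\tag{11}$$
*With $s=a+b$, $u=a/s$ and $\tau$ integrated out, this is*
$$c_*\,s^{-2}p(u)\,ds\,du.\tag{12}$$
*At $\tau=1$, the slope of the hull at $0$ is standard normal.*

**Proof:** We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). It states that the expected sum of a nonnegative function over tuples of distinct Poisson points equals the integral, against the product intensity, of its expectation with those points added.

The region above the parabola has mass $\omega=e^{-\alpha}\sqrt{2\pi/\tau}$. On the parabola, $e^{-z}=\omega\phi_\tau(x-t)$, where $\phi_\tau$ is the $\mathcal N(0,1/\tau)$ density. Also $\int\omega^je^{-\omega}\,d\alpha=(j-1)!$.

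For two points at distance $a$, the map $(\alpha,t)\mapsto(z_1,z_2)$ has absolute Jacobian $\tau a$. The intensity is therefore $\tau a\int\phi_\tau(x_1-t)\phi_\tau(x_2-t)\,dt$, which is (10). For three points, the map $(\alpha,t,\tau)\mapsto(z_1,z_2,z_3)$ has absolute Jacobian $\tau ab(a+b)/2$, and
$$\int\prod_{i=1}^3\phi_\tau(x_i-t)\,dt=\frac{\tau}{2\sqrt3\,\pi}e^{-\tau(a^2+ab+b^2)/3}.$$
This gives (11). Its integral over $\tau$ is $(9\sqrt3/\pi)\,ab(a+b)(a^2+ab+b^2)^{-3}$, which gives (12). The function $p$ integrates to one, as it has antiderivative $(2u-1)/\{2(1-u+u^2)^2\}$.

At $\tau=1$ the slope on a cell is $t$. The slope at $0$ therefore has density
$$\iint_{x_1<0<x_2}(x_2-x_1)\phi_1(x_1-t)\phi_1(x_2-t)\,dx_1dx_2.$$
Writing $x_2-x_1=(x_2-t)+(t-x_1)$ shows that this equals $\phi_1(t)$. ■

**Lemma 7** *Let $(k,m)$ be admissible, with $m\to\infty$ and $m=o(\bar k/L)$, and fix $R>1$. The following converge jointly in distribution to their counterparts for $\Pi$, as finite configurations whose cardinalities also converge:*

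*(a) the clusters $(x_i,x_j)$ at $\tau=1$ that meet $[-R,R]$, together with $T$;*

*(b) the merges $(x_i,x_l,x_j,\tau)$ with $|x_l|\le R$ and $1/R\le\tau\le R$;*

*(c) the merges with $-R\le x_i<x_j\le R$ and $x_j-x_i\ge1/R$.*

*Two such sequences $(k,m)$ and $(k',m')$ converge jointly to independent limits if*
$$|k-k'|/(m+m')+|\log(m/m')|\to\infty.\tag{13}$$

**Proof:** Since $\mathbb P(E_l-h>z)=e^{-z}/m$ for $z\ge-h$, the points $(x_l,E_l-h)$ converge to $\Pi$ on every box $[-R_1,R_1]\times[-R_2,\infty)$. By (7) and (8), so do the points $(x_l,z_l)$, because $z_l=E_l-h+o(1)$ when $x_l$ and $E_l-h$ are bounded. By (7) and the law of large numbers, $q_l-x_l^2/2\to0$ in probability, uniformly for bounded $x_l$. By (9), $Z$ is tight. After passing to a subsequence, Skorokhod's theorem lets us assume that these convergences are almost sure and that $Z$ stays bounded.

For each $R_1$, convexity gives $q_l\ge R_1|x_l|/3$ for all $|x_l|\ge R_1$, eventually. Combine this with (9), and let $(\tau,t)$ range over a compact subset of $(0,\infty)\times\mathbb R$. Choosing first $R_1$ and then $R_2$ large, all minimizers of $\tau q_l-z_l-tx_l$ eventually lie in one box. The box contains finitely many points, and their coordinates $(x_l,q_l,z_l)$ converge.

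For large $|t|$, these minimizers lie beyond $[-R,R]$ on the side of the sign of $t$, uniformly for $\tau$ in a compact set. Hull edges meeting $[-R,R]$ therefore have bounded slopes and are determined within one box. Almost surely, the abscissae of $\Pi$ are distinct and avoid any prescribed value. No four points lie on a parabola, and no three lie on a parabola with a prescribed $\tau$. The finitely many inequalities that determine the edges and merges are thus strict in the limit, and they stabilize. This proves (a) and (b).

By (10) and nestedness, almost surely there is a rational $\tau_0$ with no vertex in $[-R-1,R+1]$. Likewise there is a rational $\tau_1$ at which all cells meeting that interval are shorter than $1/(2R)$. The preceding argument transfers both statements to the fusogram. All merges in (c) then occur in $[\tau_0,\tau_1]$, so (c) follows from (b).

Under (13), pass to a subsequence on which one of the two terms diverges. In the first case the two boxes involve disjoint sets of $E_l$. In the second, say $m=o(m')$, the $O(m)$ indices of the first box contribute no point to the second box, with probability tending to one. In both cases the two Poisson limits are independent. ■

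### A.3 Moment Bounds

**Lemma 8** *In (a)–(c), let $(k,m)$ be admissible.*

*(a) Let $B(k,m)$ count the indices $i$ with $|i-k|\le2m$ that are endpoints of some node with size in $(m,\bar k/4]$. Then $\mathbb EB(k,m)^2\le C$.*

*(b) Let $V$ count the knots $l$ with $|l-k|\le m$ at $\lambda=\Lambda$. Then $\mathbb EV^2\le C$.*

*(c) If $r=1$ and $m\ge K^{1/2}$, then $\mathbb ET^4\le C$. Moreover, for $r=1$, any data and any $\lambda$,*
$$\max_l|\hat b_l-Y_{(l)}|\le2\sqrt{\lambda(1+L)}.\tag{14}$$

*(d) Let $r=1$, $L/2\le\lambda\le L$, $\bar k\ge K^{1/2}$ and $m=c_0\rho_k/\sqrt L$, with $c_0$ a small constant. The expected number of knots $l$ with $|l-k|\le m$ is at most $C$.*

**Proof:** We may assume that $m$ exceeds a large constant. All counts are at most $K$, so for them $\Omega^c$ is negligible. For any set $I$ of at least $cm$ indices,
$$\mathbb P\big(\max_{l\in I}E_l\le h-t\big)\le\exp(-ce^t).\tag{15}$$

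(a) Let $i<j$ be the endpoints of a node, and let $l=(1-\theta)i+\theta j$ lie between them. At a height where the node is a cluster, $H_l$ is on or above the chord of $H$, while $S_l$ is below the chord of $S$. Hence $w_l\ge(1-\theta)w_i+\theta w_j$. Convexity of $d\mapsto d^{-r}$ gives
$$e_l\le(1-\theta)e_i+\theta e_j.\tag{16}$$
This is the visibility condition of Lacasa et al. (2008), applied to the gaps. It involves neither $\lambda$ nor $r$.

Suppose that $Z\le3t$, and that every run of $\lfloor m/30\rfloor$ indices with $|x_l|\le3$ contains an $l$ with $e_l>h-t/2$. Each such run contains one of boundedly many fixed blocks of length $\lfloor m/70\rfloor$. By (7), (9) and (15), the supposition fails on $\Omega$ with probability at most $Ce^{-3t}$.

Let $i$ be a left endpoint counted by $B$, let $j$ be the other endpoint, and put $s=x_j-x_i>1$. Then $|j-k|\le\bar k/2$ and $e_j\le h+3t(3+s)\le h+12ts$. If $e_i<h-t$, then (16) gives, for the next $\lfloor m/30\rfloor$ indices,
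$$e_l\le h-t+\frac{t+12ts}{30s}<h-\frac t2,$$
a contradiction. Right endpoints are symmetric. So $B$ is at most the number of $l$ with $|x_l|\le2$ and $E_l\ge h-t-C$, a binomial variable with mean at most $Ce^t$. Chernoff's bound yields $\mathbb P(B>C'e^t,\Omega)\le C'e^{-3t}$, which proves (a).

(b) Let $i$ and $j$ maximize $E_l$ over $x_l\in[-2,-1)$ and $x_l\in(1,2]$, respectively. Put $W=1+\max(h-E_i,h-E_j,0)$. By (15), each exponential moment of $W$ is bounded. Outside an event of probability at most $C\exp(-cm^{1/3})$,
$$W\le h/3\qquad\text{and}\qquad\sum_{|x_l|\le2}E_l\le10m.\tag{17}$$
Since $V\le2m+1$, that event is negligible. Under (17) we have $q_i,q_j\le C$, and $z_i,z_j\ge-CW$ by (8). A knot $l$ between $i$ and $j$ satisfies $q_l-z_l\le\max(q_i-z_i,q_j-z_j)$. Hence $z_l\ge-CW$, and so $E_l\ge h-CW$. The $E_l$ with $|x_l|\le1$ are independent of $W$. Given $W$, the number of them above $h-CW$ is binomial with mean at most $3e^{CW}$. This proves (b).

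(c) For any study $k$, let $l<k$ be the left endpoint of its cluster. For every $j\ge k$,
$$\hat b_k\le\frac{H_j-H_l}{j-l}\le Y_{(j)}+\frac{\lambda w_j}{j-k+1}.$$
Take the first $j\ge k$ with $w_j\le(j-k+1)/\delta$, which exists because $w_K=0$. Summing the preceding gaps gives $Y_{(j)}-Y_{(k)}\le\delta(1+L)$. Hence $\hat b_k-Y_{(k)}\le\delta(1+L)+\lambda/\delta$. Optimizing over $\delta$ and using symmetry gives (14).

Now take $j$ as in (b). On $\Omega$, under (17),
$$T\le\frac{q_j-z_j+z_l}{x_j-x_l}\le C(W+Z),$$
by (9) and $x_j-x_l\ge1+|x_l|$. The lower bound is symmetric. On the remaining event, of probability $O(K^{-10})$, (14) gives $|T|\le CL^{3/2}$. This proves (c).

(d) By (4), $c_0$ can be chosen so that $m\le\bar k/4$. Then $h=\log m\asymp L$, and $\rho_l\asymp\rho_k$ for $|l-k|\le2m$. With $\tilde z_l=h\{1-h/(\rho_ld_l)\}$,
$$H_l=\Big(S_l+\frac{\lambda\rho_l}h\Big)-\frac{\lambda\rho_l}{h^2}\,\tilde z_l.$$
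By (4), the second differences of $\rho_l$ are $O(1/\rho_k)$ on this window. Define $i,j,W$ as in (b). Under (17), the term in parentheses is within $Cm^2/\rho_k\le C\rho_k/L$ of an affine function. The coefficient of $\tilde z_l$ is of exact order $\rho_k/L$. By (6) and the analogue of (8), $\tilde z_i,\tilde z_j\ge-CW$. Comparison with the chord from $i$ to $j$ shows that a knot satisfies $\tilde z_l\ge-CW$, and so $E_l\ge h-CW$. We conclude as in (b). ■

We also use the following *averaging principle*. Let $\xi_{K,i}$ have uniformly bounded second moments. Suppose there are sets of pairs $(i,i')$, of proportion tending to one, such that $(\xi_{K,i},\xi_{K,i'})$ converges in law to two independent copies of $\xi$ along every sequence of these pairs. Then the average of the $\xi_{K,i}$ tends to $\mathbb E\xi$ in mean. Indeed, after truncation at level $A$, expanding the square gives convergence in mean square, and the truncation costs $O(1/A)$ in mean.

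### A.4 Proofs of the Main Results

**Proof of Theorem 2:** Divide $I_K$ into consecutive blocks, the block starting at $k$ having length $\lceil m_k\rceil$. By (3), $m_l/m_k\to1$ when $|l-k|=o(\bar k)$. The number of blocks is therefore asymptotic to $\sum_{I_K}1/m_k$, which diverges. Two blocks whose serial numbers are far apart satisfy (13).

For each block use the pair $(k,m_k)$, for which $\Lambda=\lambda$. Sum a bounded continuous function of the normalized size over the clusters located in the block. Lemma 8(b) bounds the second moment of this sum, Lemma 7(a) gives its limit, and (10) gives the mean of the limit. The averaging principle proves (i) and (ii).

For (iii), sum over the merges with $\tau\in[1/2,1)$ located in the block. Each removes a knot present at $\lambda$, so Lemma 8(b) applies again, now with Lemma 7(b). Substituting $b=va$ in (11) and integrating over $a$ gives a multiple of $v(1+v)(1+v+v^2)^{-5/2}$ for every $\tau$. ■

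**Proof of Theorem 3:** Let $A(k,m)$ count the nodes with size in $(m,2m]$ that contain $k$. These nodes are nested, so each has an endpoint that no smaller one has. Thus
$$A(k,m)\le B(k,m).\tag{18}$$
Divide $I_K$ into blocks of length $\lceil m\rceil$. A node with size in $(m,2m]$ located in the block starting at $k$ contains $k$. So (18) and Lemma 8(a) bound the second moments of the block sums. By Lemma 7(c) and (12), the sum of a bounded continuous function $g$ of the split fraction has limiting mean $c_*\int_1^2s^{-2}ds\int gp=(c_*/2)\int gp$. Apply the averaging principle. ■

**Proof of Theorem 4:** (i) By (18), $D_k(M)$ differs from $\sum_{1\le j<\log_2M}A(k,2^j)$ by $O(1)$ in mean. When $j\to\infty$ in this range, Lemma 7(c) shows that $A(k,2^j)$ converges to the number of merges of $\Pi$ that create a cell containing $0$ with length in $(1,2]$. By (12), this number has mean $\int_1^2s\cdot c_*s^{-2}\,ds=c_*\log2$. Apply the averaging principle to the pairs with $\min(j,j',|j-j'|)\ge\sqrt{\log M}$.

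(ii) By (i) with $M=K/L^2$, it suffices to show that $o_p(L)$ larger nodes contain $k$. Fix small $\delta,\epsilon>0$ and put $m_1=\bar k/(2L)$.

*Nodes of size at most $\delta K$.* Sizes in $(K/L^2,m_1]$ contribute $O(\log L)$ in mean, by (18). Nodes containing $k$ with size in $(m_1,\delta K]$ have their endpoints within $\delta K$ of $k$. Cover this range by $O(\delta L)$ windows of length $m_1$. By nestedness and Lemma 8(a), the expected number of these nodes is at most $C\delta L$.

*Larger nodes form after $\lambda_1=(1-\epsilon)L$.* Let
$$\Psi(v)=\int_0^vF^{-1}(t)\,dt+(1-\epsilon)J(v).$$
By (4), $\Psi''\ge\epsilon/J>0$. By the law of large numbers, $S_l/K-\int_0^{l/K}F^{-1}\to0$ uniformly in probability. Since $\max_lE_l=(1+o_p(1))L$, (6) gives $H_l/K\ge\Psi(l/K)-o_p(1)$ at $\lambda_1$, uniformly in $l$. Near the two ends we use here only $w_l\ge0$ and $J(0+)=J(1-)=0$.

Every fixed subinterval of $(0,1)$ contains a point $l/K$ with $E_l=(1+o_p(1))L$, and there the reverse inequality holds up to $o_p(1)$. The rescaled minorant therefore converges uniformly to $\Psi$. By strict convexity, the cluster of $k$ at $\lambda_1$ has size at most $\delta K$ with probability tending to one. On this event, the number of larger nodes containing $k$ is at most the number of knots at $\lambda_1$.

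*There are no knots with $\bar l\le K^{1-2\epsilon}$.* By symmetry, consider $l\le K^{1-2\epsilon}$. A knot lies below the chord of $H$ from $0$ to $K$. With $\bar Y$ the sample mean, this reads
$$\lambda_1<d_l\sum_{i\le l}(\bar Y-Y_{(i)})=d_l\Big\{l(\bar Y-Y_{(l)})+\sum_{i<l}i\,d_i\Big\}.\tag{19}$$
Uniformly in this range, $|Y_{(l)}|\to\infty$ in probability. As $J$ increases near $0$, (4) and (5) give $d_l\le(1+o_p(1))E_l/(\Gamma_l|Y_{(l)}|)$. Both $\sup_i i/\Gamma_i$ and $\sup_i\Gamma_i/i$ are $O_p(1)$, so $\sum_{i<l}i\,d_i=o_p(l)$ uniformly. The right side of (19) is thus at most $(1+o_p(1))\,lE_l/\Gamma_l$. Since $\Gamma_l/l\to1$, the maximum of this bound over the range is $(1-2\epsilon+o_p(1))L$. So, with probability tending to one, (19) fails for every such $l$.

*The other knots are few.* Cover the remaining indices by the windows of Lemma 8(d). By (4), the number of windows needed is at most
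$$C\sqrt L\sum_{\bar l\ge K^{1-2\epsilon}}\rho_l^{-1}\le C\sqrt L\,\{F^{-1}(1-K^{-2\epsilon})-F^{-1}(K^{-2\epsilon})\}\le C\sqrt\epsilon\,L.$$

By Markov's inequality, the probability that more than $\eta L$ nodes larger than $K/L^2$ contain $k$ is at most $C(\delta+\sqrt\epsilon)/\eta+o(1)$. The constant does not depend on $\delta$ or $\epsilon$. Let both tend to zero. ■

**Proof of Theorem 5:** Put $h_0=2L/3$ and $c_1=4\sqrt2/(3\sqrt\pi)$. We first show that, for every deterministic $\lambda=K^{-2/3+o(1)}$,
$$\mathrm{df}(\lambda)=(1+o_p(1))\,c_1h_0^{3/2}\lambda^{-1/2},\qquad \mathrm{RSS}(\lambda)=(1+o_p(1))\,K\lambda/h_0^2.\tag{20}$$

Write $h_k=\log m_k$ and $y_k=F^{-1}(k/K)$. Equation (3) becomes $m_kh_k=\rho_k\sqrt\lambda$. Fix a small $\epsilon>0$. Uniformly for $\bar k\ge K^{1/3+\epsilon}$, (4) gives
$$m_k\to\infty,\qquad m_k=o(\bar k/L),\qquad h_k=h_0-y_k^2/2+o(L),\qquad y_{k+1}-y_k\sim1/\rho_k.$$
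Lemmas 7 and 8 cover this whole range, so the block argument of Theorem 2(i) applies to it. The number of knots there is $1+o_p(1)$ times
$$\frac1{\sqrt{\pi\lambda}}\sum_{\bar k\ge K^{1/3+\epsilon}}\frac{h_k}{\rho_k}\sim\frac1{\sqrt{\pi\lambda}}\int_{y^2/2\le h_0-\epsilon L}\Big(h_0-\frac{y^2}2\Big)dy.$$
For $\lambda^{-1/2}\le\bar k<K^{1/3+\epsilon}$, the pair $(k,m_k)$ is admissible and $h_k\le2\epsilon L$. By Lemma 8(b), the expected number of knots there is at most $C\sum1/m_k\le C\epsilon L^{3/2}\lambda^{-1/2}$. At most $2\lambda^{-1/2}$ indices remain. Let $\epsilon\to0$ and use $\int(h_0-y^2/2)_+\,dy=(4\sqrt2/3)h_0^{3/2}$. This gives the first part of (20).

Let $T_k$ be the variable $T$ for the pair $(k,m_k)$, so that $(\hat b_k-Y_{(k)})^2=\lambda T_k^2/h_k^2$. For $\bar k\ge K/L^4$ we have $m_k=K^{2/3+o(1)}$ and $h_k\sim h_0$. Pairs with $|k-k'|\ge K^{0.9}$ satisfy (13). Lemmas 6, 7 and 8(c) and the averaging principle give $\sum T_k^2=(1+o_p(1))K$ over these indices. By (14), the other indices contribute $O(K\lambda/L^3)$ to RSS. This proves (20).

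Now set
$$\chi=\log N+\tfrac43\gamma L,\qquad M_*=(2c_1^2Kh_0/\chi)^{1/3},\qquad\lambda_*=c_1^2h_0^3/M_*^2=K^{-2/3+o(1)}.$$
The number $M_*$ is the expression in the theorem. By (20), for each $t>0$,
$$\mathrm{df}(t\lambda_*)/M_*\to t^{-1/2},\qquad \mathrm{RSS}(t\lambda_*)/(\chi M_*)\to t/2$$
in probability. The function df is nonincreasing by Lemma 1, and RSS is nondecreasing, as on any penalized least squares path. Both limits are therefore locally uniform in $t$. Since $\log\binom KM\sim\frac23ML$ for $M=K^{1/3+o(1)}$,
$$\mathrm{EBIC}(t\lambda_*)/(\chi M_*)\to t/2+t^{-1/2}$$
uniformly on $[1/16,4]$, in probability. The limit has its unique minimum, $3/2$, at $t=1$.

For $t\ge4$, the RSS term alone makes the ratio at least $2-o_p(1)$. For $t\le1/16$, the term $\mathrm{df}\cdot\log N$ makes it at least $12/7-o_p(1)$, because $\log N\ge3\chi/7$. Hence $\hat\lambda/\lambda_*\to1$ in probability, and both claims follow. ■
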